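# Fixed-$b$ Subsampling Is Nearly Pivotal: Sharp Coverage Bounds and an Exact P-value in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the block length is a fixed fraction $b$ of the sample size, the subsampling p-value for a vector or a function has a null limit that depends on the unknown long run covariance. Shao and Politis (2013) estimated this limit by subsampling a second time. We ask how far the limit can move as the covariance, the norm and the dimension vary. For the usual p-value it can collapse to zero. After a finite population correction, however, its distribution function at $\alpha$ always lies between $(1-2b)\alpha$ and $(1-2b)\alpha+2b$, up to a uniform $o(b)$ term. Both edges are sharp at every level, already for confidence bands for a marginal distribution function. The proof compares the corrected p-value with a rank-one modification whose fixed-$b$ limit is exactly uniform in every separable Banach space. The modification yields asymptotically exact confidence sets that need neither a table nor a second bandwidth.

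## 1 Introduction

Subsampling [Politis and Romano (1994)] and the moving block bootstrap [Künsch (1989)] estimate the law of a time series statistic from blocks of $l$ consecutive observations. Their classical theory requires the fraction $b=l/n$ to vanish, and both estimators are inconsistent when it does not [Lahiri (2001)]. Following Kiefer and Vogelsang (2005), Shao and Politis (2013) held $b$ fixed and derived the null limit of the resampling p-value. For a scalar parameter this limit is pivotal, so one table calibrates every problem.

For a vector or a function, the limit depends on the long run covariance and on the norm. Shao and Politis estimated it by double subsampling, which introduces a second bandwidth. Volgushev and Shao (2014) extended the limit theory to more general statistics. Huang and Shao (2016) pointed out that the limit has an atom at zero, which caps the coverage that calibration can deliver. They found numerically that the cap can be far below one in high dimensions, and proposed a generalized subsampling scheme to alleviate this.

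In this paper we ask *how nonpivotal the limit is*. The answer depends on one scalar factor. Divide the centred subsample roots by $\sqrt{1-b}$, and let $Q$ be the limit of the resulting p-value. We prove that, as $b\to0$,
$$
\sup \mathbb P(Q\le\alpha)=\alpha+2(1-\alpha)b+o(b),\qquad 
\inf \mathbb P(Q\le\alpha)=\alpha-2\alpha b+o(b),
$$
where the extrema run over all dimensions, covariances and norms. No other rescaling gives a uniformly small error, and no rescaling does so for the moving block bootstrap. We also show that exchanging one subsample root with the full-sample root, in a suitable way, makes the limit exactly uniform for each fixed $b$.

The factor $\sqrt{1-b}$ is the familiar finite population correction [Politis et al. (1999)]. Xu et al. (2014) used it to prove consistency, without a rate, for the Euclidean norm of a high dimensional mean of independent vectors. The closest rate result that we know is that of Barber and Pananjady (2026) for conformal prediction. They bound the coverage loss by the ratio of a lag to the sample size plus a mixing coefficient. Like them, we delete the neighbours of an index and compare ranks. Mixing bounds are not available here, because centring gives disjoint blocks the correlation $-b/(1-b)$, and the $\beta$-mixing coefficient of the roots then tends to one with the dimension. We use instead a dimension-free estimate for occupation times, in the spirit of Davie (2007).

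Section 2 treats the mean and explains why the correction is needed. Section 3 states the main theorems, and Section 4 extends them to infinite dimensional parameters. Section 5 discusses limitations, and Section 6 contains the proofs.

## 2 Inference for the mean

Let $X_1,\dots,X_n$ be a stationary series in $\mathbb R^k$ with mean $\theta$. Suppose that its normalized centred partial sums converge weakly to $\Sigma^{1/2}W$, where $\Sigma$ is positive definite and $W$ is a standard Brownian motion. Throughout, $l/n\to b\in(0,1/2)$ and $N=n-l+1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm used in the test.

### 2.1 Subsampling

Let $\hat\theta_n$ be the sample mean and $\hat\theta_{j,j+l-1}$ the mean of $X_j,\dots,X_{j+l-1}$. We set $X_{n+i}=X_i$, so that blocks are defined for all $j\le n$. Put
$$
Z_n=\sqrt n(\hat\theta_n-\theta),\qquad 
Y_{n,j}=\Big(\frac{l}{1-l/n}\Big)^{1/2}(\hat\theta_{j,j+l-1}-\hat\theta_n),
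$$
and define the *corrected p-value*
$$
pval^{\,C}_{n,l}=\frac1N\sum_{j=1}^N\mathbf 1\{\|Y_{n,j}\|\ge\|Z_n\|\}. \tag{1}
$$
Without the factor $1-l/n$, this is the p-value of Shao and Politis.

To describe the limit, view $[0,1)$ as a circle and write $W(h)=\int h\,dW$. Set
$$
h_t=\frac{\mathbf 1_{(t,t+b]}-b}{\sqrt{b(1-b)}},\qquad Y_t=W(h_t),\qquad Z=\int_0^1dW .
$$
The process $Y$ is stationary on the circle and independent of $Z$. Both $Y_t$ and $Z$ have the standard normal law $\gamma$. Let $|t|$ denote circular distance to $0$, and let $\epsilon=b/(1-b)$. The correlation function of $Y$ is
$$
\rho(t)=1-\frac{|t|}{b(1-b)}\ \text{ if }|t|\le b,\qquad \rho(t)=-\epsilon\ \text{ otherwise}.
$$
The null limit of (1) is
$$
Q_f=\frac1{1-b}\int_0^{1-b}\mathbf 1\{f(Y_t)\ge f(Z)\}\,dt, \tag{2}
$$
with $f(x)=\|\Sigma^{1/2}x\|$.

The correction cannot be dropped. Suppose the uncorrected roots are multiplied by a constant $\kappa>0$, and take $f(x)=|x|$. The indicator in (2) becomes $\mathbf 1\{\kappa^2(1-b)|Y_t|^2\ge|Z|^2\}$. As $k\to\infty$, the law of large numbers sends the p-value in $L^1$ to $0$ if $\kappa^2(1-b)<1$, and to $1$ if $\kappa^2(1-b)>1$. In particular, for the uncorrected p-value, any positive cut-off that depends only on $b$ and $\alpha$ has worst-case coverage zero.

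### 2.2 Moving block bootstrap

Let $1/b$ be an integer, and let the block positions $t_1,\dots,t_{1/b}$ be independent and uniform on $[0,1-b]$. The limiting bootstrap root is $W(w)$, where $w=\sum_i\mathbf 1_{(t_i,t_i+b]}-1$. Given the positions, each coordinate has variance
$$
\Lambda=2\sum_{i<j}(b-|t_i-t_j|)_+ .
$$
This piecewise linear function of the positions has no atoms. Indeed, almost surely some blocks overlap, and the derivative with respect to the leftmost of them is positive.

Take $f(x)=|x|$ and multiply the root by any $\kappa>0$. As $k\to\infty$, the limiting bootstrap p-value converges in $L^1$ to the constant $\mathbb P(\kappa^2\Lambda>1)$. Its worst-case Kolmogorov distance from $U(0,1)$ is therefore at least $1/2$, however small $b$ is. From now on we consider subsampling only.

## 3 Finite dimensional parameter

Let $\hat\theta_n$ now be a general estimator of $\theta\in\mathbb R^k$, and keep the definitions of Section 2.1. We use the conditions of Shao and Politis, extended to the blocks that wrap around.

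(A.1) For an influence function $IF$ and a positive definite $\Sigma$, we have $n^{-1/2}\sum_{i\le nr}IF(X_i)\Rightarrow\Sigma^{1/2}W(r)$.

(A.2) On the full sample, and uniformly over the $n$ circular blocks, the estimator equals $\theta$ plus the corresponding average of $IF(X_i)$ plus $o_p(n^{-1/2})$.

Then (1) again converges in law to (2); see Theorem 3. Call a Borel function $f$ on $\mathbb R^k$ *admissible* if it is even and $f(Z)$ has no atoms. Every nonzero seminorm is admissible. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

### 3.1 Corrected subsampling

**Theorem 1.** *(a) For every $k$, every admissible $f$, every $b\in(0,1/2)$ and every $\alpha\in[0,1]$,*
$$
(1-2b)\alpha-Cb^{21/20}\ \le\ \mathbb P(Q_f\le\alpha)\ \le\ (1-2b)\alpha+2b+Cb^{21/20}.
$$

*(b) Let $f$ range over the functions $\|\Sigma^{1/2}x\|_\infty$, with $k\ge1$ and $\Sigma$ positive definite. As $b\to0$, uniformly for $\alpha$ in compact subsets of $(0,1)$,*
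$$
\sup_f\mathbb P(Q_f\le\alpha)=\alpha+2(1-\alpha)b+o(b),\qquad
\inf_f\mathbb P(Q_f\le\alpha)=\alpha-2\alpha b+o(b).
$$

*(c) If $f$ is admissible and continuous, then $\mathbb P(Q_f=0)\le\{1+(1-b)\lfloor1/b\rfloor\}^{-1}$. The bound equals $b$ when $1/b$ is an integer.*

By part (c), the correction stops the coverage cap of Huang and Shao (2016) from collapsing as the dimension grows.

**Remark 1.** Parts (a) and (b) identify, to first order, the best calibration that is common to all problems. For $b<\alpha/2$, the ball
$$
\Big\{\theta:\ pval^{\,C}_{n,l}\ge\frac{\alpha-2b}{1-2b}\Big\}
$$
has asymptotic coverage at least $1-\alpha-Cb^{21/20}$. A cut-off $\alpha-\kappa b$ with $\kappa<2(1-\alpha)$ undercovers by $\{2(1-\alpha)-\kappa\}b+o(b)$ in the worst case. Our extremal examples are high dimensional, and this calibration may be quite conservative in a given problem.

### 3.2 Swapped subsampling

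Let $\rho_j=\rho\{(j-1)/n\}$, computed with $l/n$ in place of $b$, and let $V_{n,j}=Y_{n,j}-\rho_jY_{n,1}$. In the limit, $V_{n,j}$ is the residual of the $j$th root after regression on the first. We put the full-sample root in place of the first one, and define the *swapped p-value*
$$
pval^{\,S}_{n,l}=\frac1n\sum_{j=1}^n\mathbf 1\{\|V_{n,j}+\rho_jZ_n\|\ge\|Z_n\|\}. \tag{3}
$$
Its null limit is
$$
\widetilde Q_f=\int_0^1\mathbf 1\{f(\widetilde Y_t)\ge f(Z)\}\,dt,\qquad 
\widetilde Y_t=Y_t+\rho(t)(Z-Y_0).
$$

**Theorem 2.** *Let $f$ be admissible and $b\in(0,1/2)$.*

*(a) $\widetilde Q_f$ has the $U(0,1)$ distribution.*

*(b) $\mathbb P(|Q_f-\widetilde Q_f|>2b+b^{4/3})\le Cb^2$.*

Thus $\mathcal S_n=\{\theta:pval^{\,S}_{n,l}\ge\alpha\}$ has asymptotic coverage exactly $1-\alpha$ at every level. There is no coverage cap.

The shape of $\mathcal S_n$ is easy to describe. For $j\ge2$ we have $|\rho_j|<1$, so $\|V_{n,j}+\rho_jz\|-\|z\|$ decreases strictly along each ray. It vanishes at a radius between $\|V_{n,j}\|/(1+|\rho_j|)$ and $\|V_{n,j}\|/(1-|\rho_j|)$. For $n\alpha>1$, let $r_n^-$ and $r_n^+$ be the $(\lceil n\alpha\rceil-1)$th largest entries of these two lists. Then $\mathcal S_n$ is star-shaped about $\hat\theta_n$, and
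$$
\{\theta:\|Z_n\|\le r_n^-\}\ \subset\ \mathcal S_n\ \subset\ \{\theta:\|Z_n\|\le r_n^+\}. \tag{4}
$$
The outer ball is asymptotically valid for each fixed $b$.

**Remark 2.** Part (a) applies the classical invariance principle behind rotation tests [Langsrud (2005)], cyclic permutation tests [Lei and Bickel (2021)] and uniform laws for occupation times of bridges [Fitzsimmons and Getoor (1995)]. Asymptotically valid tests can also be built by changing the signs of disjoint block estimates [Canay et al. (2017)]. What is particular to (3) is part (b): it stays within about $2b$ of the corrected subsampling p-value in every dimension.

## 4 Infinite dimensional parameter

### 4.1 Parameters in a Banach space

Let $\theta$ lie in a Banach space. We replace (A.1) and (A.2) by the following condition, which they imply in finite dimensions.

(B) There is a nonzero centred Brownian motion $B$, with values in a separable closed subspace, such that $(Z_n,(Y_{n,\lfloor nt\rfloor+1})_{0\le t<1})$ converges weakly in the uniform norm to $(B(1),(\int h_t\,dB)_{0\le t<1})$.

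Define $Q$ and $\widetilde Q$ as before, with $B$ in place of $W$ and the norm in place of $f$.

**Theorem 3.** *Under (B), the p-values (1) and (3) converge jointly in law to $(Q,\widetilde Q)$. Theorem 1(a), Theorem 1(c) and Theorem 2 hold for these limits with the same constants. If (B) holds for all small $b$, then $r_n^-$ and $r_n^+$ converge in probability to the $(1-\alpha)$-quantile of $\|B(1)\|$, as $n\to\infty$ and then $b\to0$.*

The last assertion says that for small $b$ the exact set is close to the ball one would use if the covariance were known.

### 4.2 Marginal distribution function

Let $\theta$ be a continuous marginal distribution function, $\hat\theta_n$ the empirical one, and $\|\cdot\|$ the supremum norm. Condition (B) follows from convergence of the sequential empirical process to a continuous Kiefer process, which holds, for example, under geometric strong mixing [Berkes and Philipp (1977)]. The outer set in (4) is then a valid band of constant width, obtained from one round of subsampling.

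Theorem 1(b) remains true within this single problem. Given $\Sigma$, take a centred random vector $\zeta\in\mathbb R^k$ with covariance proportional to $\Sigma$ and $\|\zeta\|_\infty<1/(2k+2)$. Let $\zeta(s)$ interpolate its coordinates linearly at the points $i/(k+1)$, with $\zeta(0)=\zeta(1)=0$. Form a stationary chain $\zeta_t$ that is redrawn with probability $\lambda$ at each step and otherwise stays put. Given the chain, draw the $X_t$ independently from the distribution functions $s+\zeta_t(s)$.

This series is geometrically mixing and has uniform marginals. The long run covariance of its empirical process is
$$
s\wedge s'-ss'+\frac{2(1-\lambda)}{\lambda}\operatorname{cov}\{\zeta(s),\zeta(s')\}.
$$
As $\lambda\to0$, the process $\sqrt\lambda B$ converges to one that is piecewise linear in $s$, with nodal covariance proportional to $\Sigma$. The p-value is scale invariant, so $Q$ converges in law to $Q_f$ with $f=\|\Sigma^{1/2}\cdot\|_\infty$. Since Theorem 1(b) is locally uniform in $\alpha$, both of its extremes are approached by such series.

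## 5 Conclusion

After the finite population correction, all fixed-$b$ limits of the subsampling p-value lie in a band of width $2b+o(b)$, and no narrower band will do. A rank-one change in the roots removes the remaining dependence on nuisance parameters.

Several matters are left open. (1) Our uniformity concerns the limit laws. It does not say how large $n$ must be for a given dimension and strength of dependence, and we report no simulations. (2) The exponent $21/20$ is unlikely to be optimal, and we have not evaluated $C$. (3) The band may be narrower if only Euclidean norms are allowed. (4) The proof of Theorem 1(a) uses evenness, so it does not cover one-sided maxima. (5) The swapped p-value singles out one block. Any block fixed in advance is valid, and it would be useful to combine the choices while keeping exactness.

## 6 Appendix

We use three published results. For random variables, $\|\cdot\|_p$ denotes the $L^p$ norm.

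* **Gaussian Hölder inequality** [Chen et al. (2015), Theorem 1(i)]. If centred jointly Gaussian vectors $\Delta_j$ have joint covariance at most $p\operatorname{diag}(\operatorname{var}\Delta_j)$, then $\mathbb E\prod_jF_j(\Delta_j)\le\prod_j\|F_j(\Delta_j)\|_p$ for measurable $F_j\ge0$.
* **Hypercontractivity** [Nualart (2006), Theorem 1.4.1]. Let $T_rg(x)=\mathbb Eg(rx+\sqrt{1-r^2}Z)$. If $p\ge2$ and $r^2\le1/(p-1)$, then $\|T_rg\|_p\le\|g\|_2$.
* **Meyer's inequalities** [Nualart (2006), Section 1.5]. Let $D$ be the Malliavin derivative, and let $\mathcal N$ multiply the $q$th Wiener chaos by $q$. For $1<p<\infty$, the $L^p$ norms of $|DF|$ and $\mathcal N^{1/2}F$ are comparable, with constants depending only on $p$. Here $|DF|$ is the Hilbert norm. On $(\mathbb R^k,\gamma)$, $D=\nabla$ and $\mathcal N=x\cdot\nabla-\Delta$.

For admissible $f$, put
$$
\nu(x)=\gamma\{f\ge f(x)\},\qquad U=\nu(Z),\qquad g_u=\mathbf 1\{\nu\le u\}.
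$$
Then $U$ is uniform, and $\mathbf 1\{f(Y)\ge f(Z)\}=g_U(Y)$ almost surely whenever $Y\sim\gamma$. The function $g_u$ is even and has mean $u$. Let $w_q(u)$ be the squared norm of its Hermite component of degree $q=2,4,\dots$, and let
$$
v(u)=\sum_q\frac{w_q(u)}{q+1}.
$$
The covariance of $g_u(Y_0)$ and $g_u(Y_t)$ is $\sum_qw_q\rho(t)^q\ge0$. Also $(q+1)\int_0^b\rho^q=b(1-b)(1+\epsilon^{q+1})$ lies between $b(1-b)$ and $b$. Hence, for an arc $I$,
$$
\operatorname{var}\Big\{\frac1b\int_Ig_u(Y_t)dt\Big\}\ 
\begin{cases}\le2v(u)&\text{if }|I|=b,\\ \ge Lv(u)&\text{if }|I|=(L+1)b.\end{cases} \tag{5}
$$
The same computation gives
$$
\mathbb E(Q_f\mid U)=U,\qquad \operatorname{var}(Q_f\mid U)=2bv(U)+O(b^2). \tag{6}
$$

**Lemma 1.** *Consider a Brownian bridge in $\mathbb R^k$ of duration $T$, with circular time. Let $F_1,\dots,F_m$ be functionals of its increments over nonoverlapping arcs of length at most $\lambda<T$.*

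*(i) If $F_j\ge0$ and $p\ge T/(T-\lambda)$, then $\mathbb E\prod F_j\le\prod\|F_j\|_p$.*

*(ii) If $\lambda\le T/2$ and $|F_j|\le\kappa$, then $\mathbb E\exp\{\tau\sum(F_j-\mathbb EF_j)\}\le\exp(m\kappa^2\tau^2)$ for real $\tau$.*

*(iii) Let $T=1$ and $b\le1/6$. Let $(F_s)$ be jointly measurable, with $|F_s|\le1$ and $F_s$ a functional of the increments over $[s,s+3b]$. For any arc $I$ and $x>0$,*
$$
\mathbb P\Big\{\Big|\int_I(F_s-\mathbb EF_s)ds\Big|>x\Big\}\le4e^{-cx^2/b}.
$$

*Proof.* Let $\Delta_j$ be the total increment over the $j$th arc, which has length $\lambda_j$. Given these totals, the pieces are independent bridges, so $\mathbb E\prod F_j=\mathbb E\prod\mathbb E(F_j\mid\Delta_j)$. In each coordinate the covariance of the totals is
$$
\operatorname{diag}(\lambda_j)-(\lambda_i\lambda_j/T)_{ij}\ \le\ \operatorname{diag}(\lambda_j)\ \le\ p\operatorname{diag}\{\lambda_j(1-\lambda_j/T)\}.
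$$
The Gaussian Hölder inequality and Jensen's inequality give (i). Part (ii) follows from (i) with $p=2$ and Hoeffding's lemma.

For (iii), split $I$ into two halves. The integral over a half is an average, over offsets, of Riemann sums with mesh $3b$. By (ii) and Jensen's inequality, its moment generating function is at most $e^{3b\tau^2}$. ◇

Let $\Pi$ be an orthogonal projection of $L^2[0,1]$, and let $W'$ be an independent copy of $W$. For $0\le\omega\le\pi/2$, define another copy of $W$ by
$$
W^\omega(h)=W(h-\Pi h)+\cos\omega\,W(\Pi h)+\sin\omega\,W'(\Pi h).
$$
The next lemma says that occupation times are Lipschitz under this perturbation, with no smoothness of the integrand. The proof combines Meyer's inequalities, the forward–backward martingale device of Lyons and Zheng (1988), and the rotation argument of Maurey and Pisier [Pisier (1986)].

**Lemma 2.** *Let $p\ge2$, $g\in L^p(\gamma)$, and $F(W)=b^{-1}\int_Ig(Y_t)dt$ for an arc with $|I|\le b/2$. With $C_p$ depending only on $p$,*
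$$
\|F(W^\omega)-F(W)\|_p\le C_p\,\omega\|g\|_p .
$$
*If $\Pi$ projects onto $h_0$ and $I\subset[b,1-b]$, the bound improves to $C_p\,b\,\omega\|g\|_p$.*

*Proof.* Polynomials are dense in $L^p(\gamma)$ and $\|F\|_p\le\|g\|_p$, so we may take $g$ to be a polynomial of mean zero. Put $\phi=\mathcal N^{-1/2}g$. Since each $h_t$ has norm one,
$$
\mathcal N^{1/2}F=b^{-1}\int_I(\mathcal N\phi)(Y_t)dt .
$$
Measure time in units of $b(1-b)$. Then $Y$ restricted to $I$ has the law of $S_s=\beta_s+\beta'_{1-s}$ on some $[0,T]$ with $T<1$, where $\beta,\beta'$ are independent Brownian motions.

Run forward, $S$ is $\sqrt2$ times a Brownian motion plus the drift $-\beta'_{1-s}/(1-s)$. Run backward, it is $\sqrt2$ times a Brownian motion plus the drift $-\beta_s/s$. Apply Itô's formula to $\phi(S)$ in both directions and add. The boundary terms cancel, leaving
$$
2\int_0^T(\mathcal N\phi)(S_s)ds=M+M'-\int_0^TG_s\cdot\nabla\phi(S_s)ds,\qquad 
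G_s=\frac{\beta_s}s+\frac{\beta'_{1-s}}{1-s}-2S_s .
$$
Here $M$ and $M'$ are terminal values of martingales with quadratic variation $2\int_0^T|\nabla\phi(S_s)|^2ds$. By the Burkholder–Davis–Gundy inequality, their $L^p$ norms are at most $C_p\|\nabla\phi\|_p$.

The Gaussian vector $G_s$ is uncorrelated with $S_s$, hence independent of it, and its covariance is at most $\{s(1-s)\}^{-1}I_k$. Conditioning on $S_s$ gives
$$
\|G_s\cdot\nabla\phi(S_s)\|_p\le C_p\{s(1-s)\}^{-1/2}\|\nabla\phi\|_p,
$$
which is integrable in $s$. Using Meyer's inequalities twice, we obtain
$$
\big\||DF|\big\|_p\le C_p\|\mathcal N^{1/2}F\|_p\le C_p\|\nabla\phi\|_p\le C_p\|g\|_p .
$$

The derivative of $W^\omega$ in $\omega$ is independent of $W^\omega$. Given $W^\omega$, the derivative of $F(W^\omega)$ is therefore centred normal with standard deviation $|\Pi DF(W^\omega)|$. Integrating in $\omega$ proves the first bound.

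For the second, note that $DF=b^{-1}\int_I\nabla g(Y_t)h_t\,dt$. With $\Gamma=b^{-1}\int_I\nabla g(Y_t)dt$, we have $|\Pi DF|=\epsilon|\Gamma|$. Let $J$ be the union of the blocks $(t,t+b]$ for $t\in I$, so that $|J|\le3b/2$. Then $\langle DF,\mathbf 1_J\rangle=\sqrt\epsilon(1-|J|)\Gamma$, and the Cauchy–Schwarz inequality gives $|\Gamma|\le5|DF|$. Thus $|\Pi DF|\le10b|DF|$. ◇

We prove Theorem 2 first. In proving Theorems 2(b) and 1(a) we may assume that $b$ is small, by enlarging $C$.

**Proof of Theorem 2.** (a) The process $V_t=Y_t-\rho(t)Y_0$ is independent of $(Y_0,Z)$. Hence $\widetilde Y=V+\rho Z$ has the law of $Y=V+\rho Y_0$, and $\widetilde Y_0=Z$. So $\widetilde Q_f$ has the law of $r_0$, where
$$
r_s=\int_0^1\mathbf 1\{f(Y_t)\ge f(Y_s)\}dt .
$$
For $s\ne t$ the pair $(Y_s,Y_t)$ has a density with respect to $\gamma\otimes\gamma$, so $f(Y_s)\ne f(Y_t)$ almost surely. By Fubini's theorem, the occupation measure of $f(Y)$ is almost surely atomless. For each such path, $\{s:r_s\le x\}$ has Lebesgue measure $x$. Taking expectations and using stationarity gives $\mathbb P(r_0\le x)=x$.

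(b) Let $A(u)=\int_b^{1-b}g_u(Y_t)dt$, and define $\widetilde A(u)$ likewise from $\widetilde Y$. We first show that, for each fixed $u$,
$$
\mathbb P\{|A(u)-\widetilde A(u)|>b^{4/3}/2\}\le Cb^6. \tag{7}
$$
Divide $[b,1-b]$ into $m\le3/b$ equal intervals of length between $b/3$ and $b/2$. Let $D_j$ be the integral of $g_u(Y_t)-g_u(\widetilde Y_t)$ over the $j$th interval. Apply Lemma 2 with $\omega=\pi/2$, letting $Z$ play the role of $W'(h_0)$. This gives $\|D_j\|_p\le C_pb^2$.

Let $D_j'$ be $D_j$ clipped at $\pm b^{15/8}$, and let $\mathbb E_0$ denote expectation given $(Y_0,Z)$. Write
$$
\sum D_j=\sum(D_j-D_j')+\sum\mathbb E_0(D_j'-D_j)+\sum(D_j'-\mathbb E_0D_j')+\sum\mathbb E_0D_j .
$$
The first two sums have $L^1$ norm at most $C_pb^{p/8}$.

For $t\in[b,1-b]$, the vector $\sqrt{b(1-b)}\,V_t$ is the increment over $(t,t+b]$ of the bridge of $W$ on $[b,1]$. That bridge is independent of $(Y_0,Z)$. Apply Lemma 1(ii) conditionally to each residue class of $j$ modulo 4. Since $mb^{15/4}\le3b^{11/4}$, the third sum exceeds $b^{4/3}/8$ in modulus with probability at most $8\exp(-cb^{-1/12})$.

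The fourth sum equals $(1-2b)\{T_\epsilon g_u(Y_0)-T_\epsilon g_u(Z)\}$. As $g_u$ has no component of degree one, hypercontractivity gives $\|T_\epsilon g_u-u\|_p\le(p-1)\epsilon^2$. Markov's inequality with a large fixed $p$ now yields (7).

To replace $u$ by $U$, take the grid $u_i=i/\lceil b^{-4}\rceil$, and let $\iota$ satisfy $u_\iota\le U<u_{\iota+1}$. By monotonicity,
$$
|A(U)-\widetilde A(U)|\le\max_i|A(u_i)-\widetilde A(u_i)|+A(u_{\iota+1})-A(u_\iota).
$$
The last difference has mean at most $b^4$, because $\iota$ is independent of $Y$. With (7) and a union bound, this gives
$$
\mathbb P\{|A(U)-\widetilde A(U)|>b^{4/3}\}\le Cb^2. \tag{8}
$$
Finally, $Q_f-A(U)$ and $\widetilde Q_f-\widetilde A(U)$ both lie in $[0,2b]$. ◇

**Proof of Theorem 1(a).** Put $R_a=(1-a)^{-1}\int_a^1g_U(Y_t)dt$. By stationarity, $Q_f$ has the law of $R_b$, and $A(U)$ has the law of $(1-2b)R_{2b}$. From (8) and the uniformity of $\widetilde Q_f$, for $x\in[0,1]$,
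$$
(1-2b)x-Cb^{4/3}\le\mathbb P(R_{2b}\le x)\le(1-2b)x+2b+Cb^{4/3}. \tag{9}
$$
Since $R_0-A(U)\in[0,2b]$, we also have, for all real $x$,
$$
\mathbb P(|R_0-x|\le3b)\le Cb. \tag{10}
$$

It remains to pass from $R_{2b}$ to $R_b$ at a cost smaller than $b$. Let $\eta=b^{21/20}$. Fix a smooth nonincreasing $\psi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. We show that, for $a\in\{b,2b\}$ and all $x$,
$$
\big|\mathbb E\psi\{(R_a-x)/\eta\}-\mathbb E\psi\{(R_0-x)/\eta\}\big|\le C\eta. \tag{11}
$$
This places $\mathbb P(R_b\le\alpha)$ between $\mathbb P(R_{2b}\le\alpha-\eta)-C\eta$ and $\mathbb P(R_{2b}\le\alpha+\eta)+C\eta$, so (9) completes the proof.

*Step 1: Taylor expansion.* Let $\xi_s=U-a^{-1}\int_s^{s+a}g_U(Y_t)dt$. Then $R_a-R_0=a(\xi_0+R_a-U)$, and $|R_a-R_0|\le a$. Averaging $R_a$ over rotations of the circle gives $R_0$, which is rotation invariant. Hence $\mathbb E(R_a\mid R_0)=R_0$, and the linear term of the expansion has mean zero. The difference in (11) equals
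$$
\frac{a^2}{\eta^2}\int_0^1(1-r)\,\mathbb E\{(\xi_0+R_a-U)^2\Psi_r\}dr,\qquad 
\Psi_r=\psi''\Big\{\frac{(1-r)R_0+rR_a-x}{\eta}\Big\}.
$$
It suffices to bound the expectation by $Cb^{23/20}$ in modulus. Note that $|\Psi_r|\le C\,\mathbf 1\{|R_0-x|\le3b\}$.

By (5), $\mathbb E(\xi_s^2\mid U)\le2v(U)$. By Lemma 1(iii), outside an event of probability $C\exp(-cb^{-1/5})$,
$$
|R_0-U|\le b^{2/5},\qquad |R_a-U|\le b^{2/5},\qquad\int_0^1\xi_s^2ds\le2v(U)+b^{2/5}.
$$
In view of (10), at a cost of $Cb^{7/5}$ we may replace the square by $\xi_0^2$ and restrict to $|U-x|\le2b^{2/5}$. Put $\delta=b^{3/20}$.

*Step 2: the case $v(U)\le\delta$.* Bound $|\Psi_r|$ by the indicator above. Rotation invariance then lets us replace $\xi_0^2$ by $\int_0^1\xi_s^2ds$. By (10), the contribution is at most $C(\delta+b^{2/5})b\le Cb^{23/20}$.

*Step 3: a Cramér condition.* Fix $U=u$ and write $v=v(u)$. The bridge that determines $Y$ is independent of $U$. Let $L=22$, and choose $m\ge c/b$ intervals $J_j$ of length $Lb$ whose $b$-neighbourhoods are disjoint subsets of $[1/4,3/4]$. Let $\mathcal G$ be generated by the bridge outside the interiors of the $J_j$. Define
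$$
H_j=\frac1b\int_{\{t:\,(t,t+b]\cap J_j\ne\emptyset\}}g_u(Y_t)dt,\qquad 
\varphi_j(\tau)=\mathbb E(e^{i\tau H_j}\mid\mathcal G).
$$
Given $\mathcal G$, the $H_j$ are independent. We claim that
$$
\mathbb E|\varphi_j(\tau)|^2\le1-cv^2\min(\tau^2,1). \tag{12}
$$

Let $\Pi$ project onto the functions supported in $J_j$ with integral zero. The conditional law of $H_j$ given $W\circ(1-\Pi)$ is the same as given $\mathcal G$. If a block lies inside $J_j$, then $h_t-\Pi h_t$ has squared norm at most $1/L$, so
$$
\operatorname{var}\mathbb E\{g_u(Y_t)\mid\mathcal G\}\le\sum_qw_qL^{-q}\le3v/L^2 .
$$
These blocks correspond to an interval of $t$ of length $(L-1)b$. The remaining ones correspond to two intervals of length $b$, to which (5) applies. Hence
$$
\operatorname{var}\mathbb E(H_j\mid\mathcal G)\le(\sqrt3+2\sqrt2)^2v\le21v .
$$
As $\operatorname{var}H_j\ge22v$ by (5), we get $\mathbb E\operatorname{var}(H_j\mid\mathcal G)\ge v$.

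If $X_q$ is the component of a functional $X$ of degree $q$ in $W\circ\Pi$, then
$$
\mathbb E\{X(W)\overline{X(W^\omega)}\}=\sum_{q\ge0}\cos^q\omega\ \mathbb E|X_q|^2 .
$$
Let $\Delta=H_j(W)-H_j(W^\omega)$. Taking first $X=H_j$ and then $X=e^{i\tau H_j}$ gives
$$
\mathbb E\Delta^2\ge2(1-\cos\omega)v,\qquad \mathbb E\cos(\tau\Delta)\ge\mathbb E|\varphi_j(\tau)|^2 .
$$
Lemma 2, applied to 46 arcs, gives $\mathbb E\Delta^4\le C\omega^4$. Since $1-\cos y\ge y^2/2-y^4/24$, for $\omega\le1$ we have
$$
1-\mathbb E|\varphi_j(\tau)|^2\ge\tau^2\omega^2v/3-C\tau^4\omega^4 .
$$
Choosing $\omega^2=c_0v/\max(\tau^2,1)$, with a small absolute $c_0$, proves (12).

*Step 4: the case $v(U)>\delta$.* Each $\varphi_j$ depends only on the increments over the $b$-neighbourhood of $J_j$. So Lemma 1(i) with $p=2$, together with (12), gives
$$
\mathbb E\prod_j|\varphi_j(\tau)|\le\exp\{-c\delta^2b^{-1}\min(\tau^2,1)\}.
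$$
The variable $\xi_0$ is $\mathcal G$-measurable. Also $(1-r)R_0+rR_a$ is a $\mathcal G$-measurable variable plus $\kappa b\sum_jH_j$, for a constant $\kappa\in[1,2]$. The Fourier transform of $\psi''$ is bounded by $C|s|(1+|s|)^{-4}$. Fourier inversion therefore gives
$$
|\mathbb E(\xi_0^2\Psi_r\mid U=u)|
\le C\int\frac{|s|}{(1+|s|)^4}\exp\Big\{-\frac{c\delta^2}b\min\Big(\frac{b^2s^2}{\eta^2},1\Big)\Big\}ds
\le\frac{C\eta^2}{b\delta^2}+Ce^{-c\delta^2/b}.
$$
The right side is at most $Cb^{4/5}$. Integrating over $|u-x|\le2b^{2/5}$ gives $Cb^{6/5}\le Cb^{23/20}$. This proves (11). ◇

**Proof of Theorem 1(b).** By part (a), we need only construct examples. It suffices to do so when $b\to0$ and $\alpha\to\alpha_0\in(0,1)$.

*Step 1: an averaged expansion.* Let $\chi$ be a smooth probability density with compact support in $(0,1)$. Let $Z^{(r)}=rZ+\sqrt{1-r^2}Z'$, where $Z'$ is an independent copy of $Z$. Expand $\int_{Q_f}^\infty\chi$ about $Q_f=U$. Use (6) and the bound $\mathbb E|Q_f-U|^3=O(b^{3/2})$ from Lemma 1(iii). This gives
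$$
\int\chi(x)\{\mathbb P(Q_f\le x)-x\}dx=-b\int\chi'v+O(b^{3/2}).
$$
Now $v(u)=\int_0^1\mathbb P\{\max(U,\nu(Z^{(r)}))\le u\}dr-u^2$. For $r<1$ the pair $(U,\nu(Z^{(r)}))$ is exchangeable and has no ties. Integration by parts turns the right side above into
$$
2b\,\mathbb E\Big[\chi(U)\Big\{\int_0^1\mathbf 1\{f(Z^{(r)})\ge f(Z)\}dr-U\Big\}\Big]+O(b^{3/2}). \tag{13}
$$

*Step 2: functions that maximum norms can imitate.* For functions of finitely many coordinates of a standard Gaussian sequence, let $d(f,f')$ be the probability that $\mathbf 1\{f(Z')\ge f(Z)\}$ and $\mathbf 1\{f'(Z')\ge f'(Z)\}$ differ. Then $\mathbb E|Q_f-Q_{f'}|\le d(f,f')$ for every $b$. If strictly increasing transforms of $f_i$ converge in probability to an admissible $f$, then $d(f_i,f)\to0$.

Let $\mathcal A$ be the class of admissible $d$-limits of functions $\|Ax\|_\infty$, where $A$ has full row rank. For $f\in\mathcal A$, the law of $Q_f$ is a weak limit of laws allowed in the theorem, with $\Sigma=AA^\top$. The class has three properties.

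(i) It contains every nonzero seminorm. A seminorm is a pointwise limit of functions $\|Ax\|_\infty$. Full row rank is obtained by passing to $\|Ax+\varepsilon y\|_\infty$, with new coordinates $y$ and small $\varepsilon$.

(ii) It contains every admissible convex $\phi$. Normalize so that $\phi\ge\phi(0)=0$. Let $f_K$ be the seminorm with unit ball
$$
\{(x,y):K^{-1/4}\phi(x)+|y|/\sqrt K\le1\},\qquad y\in\mathbb R^K .
$$
Its value $r=f_K(x,y)$ solves $r=|y|/\sqrt K+K^{-1/4}r\phi(x/r)$. Here $r\phi(x/r)$ is nonincreasing in $r$, and $|y|/\sqrt K=1+O_p(K^{-1/2})$. Hence $K^{1/4}(f_K-1)\to\phi$ in probability.

(iii) Let $\mathcal C$ be a closed symmetric convex neighbourhood of $0$. Define $f^{\mathcal C}=\arctan f$ on $\mathcal C$, and $f^{\mathcal C}=2+\operatorname{dist}(\cdot,\mathcal C)$ elsewhere. If $f\in\mathcal A$, then $f^{\mathcal C}\in\mathcal A$. For a seminorm $f$ this follows from (ii), because $f+K\operatorname{dist}(\cdot,\mathcal C)\to f^{\mathcal C}$ in $d$ as $K\to\infty$. The general case follows from $d(f^{\mathcal C},f'^{\,\mathcal C})\le d(f,f')$.

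*Step 3: two examples.* Fix a small $\varepsilon>0$ and $a\in\{1,3\}$. On $\mathbb R\times\mathbb R^K$, put
$$
\mathcal C=\Big\{(x,y):|x|^a+\frac{|y|^2-K}{\sqrt{2K}}\le z\Big\},\qquad 
\mathcal D=\mathcal C\cap\{M<|x|<M+1\}.
$$
Let $f=f_0^{\mathcal C}\in\mathcal A$, where $f_0(x,y)=|x|$. Up to a null set, $\{Z\in\mathcal D\}=\{\alpha_1<U<\alpha_2\}$, where
$$
1-\gamma(\mathcal C)\le\alpha_1<\alpha_2\le1-\gamma(\mathcal C)+\gamma\{|x|>M\}.
$$

Let $\xi,\zeta,\xi',\zeta'$ be independent standard normal variables. As $K\to\infty$, the values of $(x,(|y|^2-K)/\sqrt{2K})$ at $Z$ and at $Z^{(r)}$ converge jointly in law to $(\xi,\zeta)$ and
$$
(\xi_r,\zeta_r)=\big(r\xi+\sqrt{1-r^2}\,\xi',\ r^2\zeta+\sqrt{1-r^4}\,\zeta'\big).
$$
Choose $z$ so that $\mathbb P(|\xi|^a+\zeta>z)=\alpha_0-\varepsilon$. Condition on $M<|\xi|<M+1$ and $\zeta\le z-|\xi|^a$, and let $M\to\infty$. Then $\zeta/M^a\to-1$ in probability. For $0<r<1$ it follows that, in probability,
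$$
|\xi_r|/M\to r,\qquad (|\xi_r|^a+\zeta_r)/M^a\to r^a-r^2 .
$$

If $a=1$, the last limit is positive. So $Z^{(r)}$ leaves $\mathcal C$, and $f(Z^{(r)})>f(Z)$, with conditional probability tending to one. If $a=3$, the limit is negative. So $Z^{(r)}$ lies in $\mathcal C\cap\{|x|<M\}$, and $f(Z^{(r)})<f(Z)$, with conditional probability tending to one.

Fix $M$ large and then $K$ large. We may assume that $\alpha_0-2\varepsilon<\alpha_1<\alpha_2<\alpha_0$. We may also assume that the integral over $r$ in (13) has conditional mean, given $Z\in\mathcal D$, within $\varepsilon$ of $1$ when $a=1$ and within $\varepsilon$ of $0$ when $a=3$.

Take $\chi\le2/(\alpha_2-\alpha_1)$ supported in $(\alpha_1,\alpha_2)$. By (13), for every small $b$ the law of $Q_f$ has a continuity point $x_b\in(\alpha_1,\alpha_2)$ with
$$
\mathbb P(Q_f\le x_b)-x_b\ 
\begin{cases}\ge2b(1-\alpha_0-5\varepsilon)&\text{if }a=1,\\ \le-2b(\alpha_0-5\varepsilon)&\text{if }a=3.\end{cases} \tag{14}
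$$

*Step 4: moving from $x_b$ to $\alpha$.* Fix $b$ small enough that $\alpha>\alpha_2$, and let $p=(1-\alpha)/(1-x_b)<1$. Let $\mathcal C_m$ be the centred cube of Gaussian measure $p$ in $m$ new coordinates, and let $f_m=f^{\mathcal C_m}\in\mathcal A$. Denote the new coordinates of $Y_t$ and $Z$ by $Y_t^*$ and $Z^*$.

A bivariate normal vector with correlation in $(-1,1)$ has asymptotically independent tails. Hence $\mathbb P(Y_s^*\in\mathcal C_m,Y_t^*\in\mathcal C_m)\to p^2$ for $s\ne t$ as $m\to\infty$. A second moment calculation then shows that
$$
1-Q_{f_m}=p(1-Q_f)+o_p(1)\quad\text{on }\{Z^*\in\mathcal C_m\}.
$$
On the complement, $Q_{f_m}\le1-p+o_p(1)$, and $1-p<\alpha$. So the weak limit points of $Q_{f_m}$ have no atom at $\alpha$, and
$$
\mathbb P(Q_{f_m}\le\alpha)-\alpha\ \to\ p\{\mathbb P(Q_f\le x_b)-x_b\}.
$$
By Step 2, this value is also approached by maximum norms. Finally, $1-p\le3\varepsilon/(1-\alpha_0)$ for small $b$. Combine this with (14), let $b\to0$, and then let $\varepsilon\to0$. ◇

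**Proof of Theorem 1(c).** Let $m=\lfloor1/b\rfloor$. If $Q_f=0$, path continuity gives $f(Y_{jb})\le f(Z)$ for $0\le j<m$. Given $Z$, Lemma 1(i) with $p=1/(1-b)$ bounds the probability of this event by $(1-U)^{m(1-b)}$. Integrate over $U$. ◇

**Proof of Theorem 3.** Let $Z$, $Y$, $V$ and $\widetilde Y$ now be built from $B$. We use standard properties of Gaussian measures on separable Banach spaces [Bogachev (1998)].

For a centred Gaussian element $G$ and a fixed $y$, the function $r\mapsto\mathbb P(\|G+y\|\le r)$ is log-concave. It is positive for $r>\|y\|$, and hence continuous there. Condition on $Z$, which is almost surely nonzero, and take $y=0$ or $y=\rho(t)Z$. This shows that $\|Y_t\|=\|Z\|$ and $\|\widetilde Y_t\|=\|Z\|$ are null events for $t\ne0$. Almost surely, then, ties occur only on a null set of times. The continuous mapping theorem gives the joint convergence of (1) and (3).

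Next, write $B=\sum_iW_ie_i$, with fixed vectors $e_i$ and independent scalar Brownian motions $W_i$. Let $f_k(x)=\|\sum_{i\le k}x_ie_i\|$. As there are no ties, $(Q_{f_k},\widetilde Q_{f_k})\to(Q,\widetilde Q)$ in $L^1$. Theorems 1(a) and 2 pass to the limit by the portmanteau theorem, since the bounds in Theorem 1(a) are continuous in $\alpha$. The bound on $\mathbb P(\max_j\|Y_{jb}\|\le\|Z\|)$ also passes to the limit, which gives Theorem 1(c).

Finally, for $t\in[b,1-b]$ the entries that define $r_n^\pm$ converge to $\|Y_t+\epsilon Y_0\|/(1\mp\epsilon)$. The other values of $t$ have measure $2b$. As $b\to0$, the variance computation behind (6) shows that the occupation distribution of $\|Y_t\|$ converges in probability to the law of $\|B(1)\|$. That law has a continuous distribution function. It is strictly increasing on $[0,\infty)$, because the support of $B(1)$ is a nonzero subspace. The quantiles therefore converge. ◇
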